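# Collective intelligence and the whole truth

Claude

*Autonomous unpublished manuscript*

---

A panel that estimates several variables often needs to be right on all of them at once, for instance because it derives a conclusion from them. Dietrich and List show that, if individuals are independent, homogeneous, and competent on each variable, the median of an odd-sized group becomes more accurate on each variable as the group grows. How much of this survives for the variables taken together? We keep their assumptions, which allow an individual's errors on different variables to be correlated. Let $p$ be the probability that one individual is right on all $d$ variables. First, the median's probability of being right on all of them weakly increases with group size if $p\ge\frac12$. For every positive $p<\frac12$, three individuals can do worse than one, even with two variables. Secondly, at every odd group size this probability is at least $\frac2\pi p$ for two variables, at least of order $p^2$ for three, and at least of order $p^{d/2}$ for each fixed $d\ge4$. Finally, for unconstrained real-valued variables, no deterministic anonymous rule that aggregates variable by variable can guarantee, across all odd group sizes, a constant above $\frac2\pi$ or smaller exponents. The guarantees also hold for the premise-based median rule, with $d$ the number of premises.

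---

## 1. Introduction

A statistical office estimates GDP as the product of hourly productivity, annual hours per worker, and the number of workers. It draws experts at random from a large pool with five equally common types, shown in Table 1. Type A has every figure right. On each variable, 40% of the experts are too high and 40% too low, so the median opinion in the pool is correct.

**Table 1: Five types of expert**

| | Hourly productivity (EUR) | Hours per worker | Workers (million) | GDP (billion EUR) |
|---|---|---|---|---|
| Type A (correct) | 60 | 1500 | 30 | 2700 |
| Type B | 75 | 1600 | 31 | 3720 |
| Type C | 75 | 1400 | 29 | 3045 |
| Type D | 45 | 1600 | 29 | 2088 |
| Type E | 45 | 1400 | 31 | 1953 |

Suppose the office consults three experts instead of one, takes their median estimate of each factor, and multiplies. Its chance of getting any given factor right rises from 20% to 29.6%. Yet its chance of getting GDP right falls from 20% to 10.4%. Any two mistaken experts err in the same direction on some factor, so the panel succeeds only if at least two of its members are of type A.

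The example meets all assumptions of the jury theorem of Dietrich and List [3, Theorem 4]. The office's procedure is the *premise-based median rule*, which they propose as a way to keep collective judgments consistent. Their theorem treats each variable separately, whereas a derived conclusion depends on the premises being right together. We call the probability of being right on all variables *whole-truth accuracy*, and we determine how far their theorem extends to it. Table 2 gives the guarantees that hold at all odd group sizes.

**Table 2: What the median guarantees when an individual's whole-truth accuracy is $p$**

| Number of variables | 1 | 2 | 3 | $d\ge4$ |
|---|---|---|---|---|
| Whole-truth accuracy at least | $p$ (from [3]) | $\frac2\pi p$ | $c_3\,p^2$ | $c_d\,p^{d/2}$ |

Here $c_d>0$ depends only on $d$. The constant $\frac2\pi$ and all the exponents are best possible. For unconstrained real-valued variables, they remain so if the median is replaced by any deterministic rule that treats individuals equally and aggregates each variable separately.

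The analysis draws on three lines of work. Jury theorems for the median [8, 3] concern one variable at a time. Bovens and Rabinowicz [2] and List [6] study the probability that premise-based voting is right "for the right reasons", with binary premises on which an individual errs independently. Under such independence, whole-truth accuracy is a product of single-issue accuracies, and the losses studied here cannot occur. The Fourier analysis of voting [5, 9] treats correlated binary majorities and supplies tools for our two-variable bound. A related statistical problem, the worst-case coverage of confidence boxes for several medians, is studied in [4]. All proofs are in the appendix.

## 2. The single-issue benchmark

We use the model of [3]. There is a set $X$ of $d$ issues or variables, with values in a linearly ordered set $V$. An *evaluation* is a function $J:X\to V$, and $\mathcal J$ is the set of consistent evaluations. An *aggregation rule* $F$ is a function from profiles $\langle J_1,\dots,J_n\rangle$ to evaluations; in particular, it is deterministic. The group size $n=2k+1$ is always odd. The *median rule* assigns to each issue the middle one of the $n$ submitted values.

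We fix a situation, with true evaluation $S\in\mathcal J$, and take all probabilities conditional on it. A *competent population* consists of $S$ and random evaluations $J_1,J_2,\dots$ in $\mathcal J$ with the following properties.

**Independence and homogeneity:** The evaluations $J_1,J_2,\dots$ are independent and identically distributed.

**Competence:** Neither direction of error has majority support on any issue. Formally, $P(J_i(x)>S(x))<\frac12$ and $P(J_i(x)<S(x))<\frac12$ for all $x\in X$.

For such a population, the probability that the median is right on a given issue weakly increases with $n$ and tends to 1 [3, Theorem 4].

Call individual $i$ *flawless* if $J_i=S$. The individual and collective whole-truth accuracies are
$$p=P(J_i=S),\qquad a_n(F)=P\big(F(J_1,\dots,J_n)=S\big).$$
For the median rule we write simply $a_n$. With a single issue, $a_n\ge a_1=p$. With several issues, $a_n$ still tends to 1 for each fixed population. The question is what can happen at finite group sizes.

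Our positive results have two further readings.

- *Premises.* Suppose every assignment of values to certain issues, the premises, extends to exactly one consistent evaluation. An individual, or the premise-based median rule, then obtains the whole truth exactly when it is right on the premises. The results therefore apply to that rule, with $d$ the number of premises and competence required only on them.
- *Tolerances.* The proofs use only whether an estimate is too low, right, or too high. So "right" may mean "within a specified interval around the true value".

## 3. The challenge of growing groups

When does a larger group have a better chance of obtaining the whole truth? There is a threshold, and it does not depend on the number of issues.

**Theorem 1:**

(a) For any number of issues and any competent population with $p\ge\frac12$, we have $a_{n+2}\ge a_n$ for all odd $n$.

(b) For every $p\in(0,\frac12)$, there is a competent population on two unconstrained real-valued issues with $a_3<a_1=p$.

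Condorcet's theorem, applied to the flawless individuals, already shows that $a_n\ge p$ when $p\ge\frac12$. It does not give monotonicity, because the median can also succeed without a flawless majority, and the probability of such successes can fall with $n$. Part (a) shows that the total never falls. For $p>\frac14$, part (b) also follows from the known fact that the noise stability of majority decreases with group size [9, ch. 5].

Below the threshold, the loss can be almost total if there are many issues. Suppose each individual who is not flawless is too high or too low on each issue according to independent fair coins. This population is competent. Any $k+1$ such individuals are all too high on a given issue with probability $2^{-k-1}$, so
$$a_n\le P(\text{a majority is flawless})+(1-2^{-k-1})^d .$$
Even for $p=0.49$, the right side can be made arbitrarily small by choosing first $n$ and then $d$ large. Below the threshold, any guarantee must therefore depend on $d$.

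## 4. The challenge of many issues

With two issues, only a bounded fraction of individual accuracy can be lost. For $n=2k+1$, let
$$\beta_n=\binom{2k}{k}4^{-k},\qquad w_n=n\beta_n^2=\prod_{j=1}^{k}\Big(1-\frac1{4j^2}\Big).$$
Thus $w_1=1$, $w_3=\frac34$, and $w_5=\frac{45}{64}$. By Wallis's product, $w_n$ decreases to $\frac2\pi$.

**Theorem 2:** For two issues, any competent population, and any odd $n$,
$$a_n\ \ge\ w_n\,p\ \ge\ \tfrac2\pi\,p .$$

The macroeconomic example of [3] derives GDP from two premises. There, the premise-based median rule retains more than 63% of an expert's whole-truth accuracy, however the errors on the two premises are correlated.

The number $w_n$ is known as the degree-one Fourier weight of majority [9, ch. 5]. The usual formulas for two correlated majorities do not give Theorem 2, because a median is right only if it avoids errors on both sides. Success on two issues thus involves four dependent majorities.

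With three or more issues, the guarantee is a higher power of $p$. For $d\ge2$, define
$$e(d)=\begin{cases}2&\text{if }d=3,\\ d/2&\text{otherwise.}\end{cases}$$

**Theorem 3:** For every $d\ge2$ there is $c_d>0$ such that, for $d$ issues, any competent population, and any odd $n$,
$$a_n\ \ge\ c_d\,p^{e(d)} .$$

The exponents have an informal explanation. A group of about $1/p$ members contains about one flawless individual. She is the median on every issue only if the other members' errors balance on every issue. This amounts to a random walk in $d$ dimensions being back at its origin after about $1/p$ steps. As in Pólya's theorem [10], that has probability of order $p^{d/2}$.

There is also an arithmetic obstacle. As in Table 1, the errors may be unable to balance exactly, so that several flawless individuals are needed. Lemma 2 in the appendix shows that $\lfloor d/2\rfloor$ of them suffice when $d\ge4$, so this obstacle does not change the exponent. For $d=3$, two can be needed, and the exponent rises from $\frac32$ to 2.

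## 5. The challenge of finding a better rule

Could another rule offer more? We consider all rules that satisfy three of the desiderata of [3].

**Universality:** The rule is defined on all of $\mathcal J^n$.

**Anonymity:** Reordering the individuals leaves the collective evaluation unchanged.

**Issuewise independence:** The collective value of each issue is a function of the values submitted for that issue.

This class contains the median, quantile, averaging, and issuewise plurality rules. It also contains every anonymous non-manipulable rule, since under universality non-manipulability implies issuewise independence [3, Theorem 2]. We assume no continuity, monotonicity, or unanimity.

**Theorem 4:** Let $\mathcal J=\mathbf R^X$, let $n$ be odd, and let $F$ satisfy universality, anonymity, and issuewise independence. Let $0<p<1$. In each case below, some competent population with individual whole-truth accuracy $p$ satisfies the stated bound.

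(a) If $d=2$: $\quad a_n(F)\le w_n\,p+n^2p^2$.

(b) If $np\le1$: $\quad a_n(F)\le C_d\,p\,n^{1-d/2}$, where $C_d$ depends only on $d$.

(c) If $d=3$ and $n=3$: $\quad a_n(F)\le3p^2$.

Letting $p\to0$ in part (a) shows that $w_n$ is, at every odd group size, exactly the largest fraction of individual accuracy that a rule in this class can guarantee on two issues. Part (b) shows that, with three or more issues, the corresponding fraction tends to zero as the group grows.

Now take $n$ in part (b) to be the largest odd number not exceeding $1/p$. Then $n\ge1/(3p)$, and the bound is of order $p^{d/2}$. Together with part (c) and Theorem 3, this gives the following.

**Corollary:** Let $\mathcal J=\mathbf R^X$ with $d\ge2$, and let $0<p<1$. Among rules satisfying the three desiderata at every odd group size, the best guarantee on $a_n(F)$, over all odd $n$ and all competent populations with individual whole-truth accuracy $p$, equals $p^{e(d)}$ up to factors depending only on $d$. The median rule attains this order.

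In particular, replacing the median by another such rule at the premise stage cannot improve the exponents of the premise-based approach.

## 6. Concluding remarks

Our positive results need competence in the situation at hand. The mere *tendency* to be competent, assumed in [3, Theorem 5], gives no comparable guarantee. Take two binary issues and two equally likely situations. In one, an individual is right on the two issues independently with probabilities 0.6 and 0.4. In the other, these probabilities are swapped. Individuals tend to be competent on both issues and have $p=0.24$, but $a_n\to0$ in both situations.

One way around Theorem 4 is to relax anonymity. Give a chairperson $2\lceil n^{2/3}\rceil$ extra votes and take the median of all votes. Her share of the votes vanishes, so the rule remains asymptotically infallible for every competent population. Lemma 1 below, applied to her votes, and Hoeffding's inequality show that its whole-truth accuracy is at least $\big(1-2d\exp(-2n^{1/3})\big)p$. A large chaired panel therefore keeps nearly all of an individual's chance of obtaining the whole truth. By Theorem 4, no anonymous rule that works issue by issue can promise this for two or more unconstrained real-valued variables.

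## Appendix: proofs

### A. Signs of errors

Let $U_i(x)$ be $-1$, $0$, or $1$ according as $J_i(x)$ is below, equal to, or above $S(x)$. The median is right on $x$ if and only if fewer than $n/2$ individuals have $U_i(x)=1$ and fewer than $n/2$ have $U_i(x)=-1$.

We complete $U_i$ to a vector $Y_i\in\{-1,1\}^X$. If $U_i(x)\ne0$, put $Y_i(x)=U_i(x)$. Otherwise use an independent coin to put $Y_i(x)=1$ with probability
$$\frac{\frac12-P(U_i(x)=1)}{P(U_i(x)=0)},$$
and $Y_i(x)=-1$ with the remaining probability. By competence, this number is well defined and lies in $(0,1)$. The pairs $(U_i,Y_i)$ are independent and identically distributed, and $E[Y_i]=0$. We write $\|\cdot\|$ for the maximum norm.

**Lemma 1:** If some set $G$ of flawless individuals satisfies $\big\|\sum_{i\notin G}Y_i\big\|<|G|$, then the median evaluation is $S$.

*Proof.* Fix $x\in X$ and $s\in\{-1,1\}$. An individual with $U_i(x)=s$ lies outside $G$ and has $Y_i(x)=s$. The number of such individuals is at most $\frac12\big(n-|G|+s\sum_{i\notin G}Y_i(x)\big)<\frac n2$. ∎

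### B. Proof of Theorem 1

**Part (a).** We may assume $p<1$. Say that individual $i$ *commits the error* $(x,s)$, where $s\in\{-1,1\}$, if $U_i(x)=s$. Let $\tau_r$ be the least $t$ such that some error is committed by $r$ of the first $t$ individuals. It is almost surely finite, and
$$1-a_{2r-1}=P(\tau_r\le2r-1).$$

Fix $r\ge1$ and write $\tau=\tau_{r+1}$. If $\tau\le2r$, then $\tau_r\le2r-1$. If $\tau=t\ge2r+1$, then $r$ of the first $t-1$ individuals share an error. The event $\{\tau=t\}$ is invariant under permutations of those $t-1$ individuals. A uniformly random permutation moves a given $r$ of them into the first $2r-1$ places with probability
$$\varphi(t)=\binom{2r-1}{r}\Big/\binom{t-1}{r}.$$
Hence $P(\tau_r\le2r-1,\ \tau=t)\ge\varphi(t)P(\tau=t)$, and so
$$a_{2r+1}-a_{2r-1}\ \ge\ \sum_{t\ge2r+1}\varphi(t)P(\tau=t)-P(\tau=2r+1).\tag{1}$$

Let $T$ be the number of non-flawless individuals among the first $\tau$. Then $T\ge r+1$. Moreover, $T$ is determined by the sequence of evaluations of the non-flawless individuals, which is independent of their positions. Thus
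$$P(\tau=t\mid T=j)=\binom{t-1}{j-1}(1-p)^jp^{\,t-j}.$$
For $t<j$ this is zero. For $t\ge j$, replacing $t$ by $t+1$ multiplies it by $pt/(t-j+1)\ge pt/(t-r)$. Averaging over $j$ gives
$$P(\tau=t+1)\ge\frac{pt}{t-r}\,P(\tau=t)\qquad(t\ge2r+1).$$

Since $\varphi(t+1)/\varphi(t)=(t-r)/t$, each term of the sum in (1) is at least $p$ times its predecessor. Since $\varphi(2r+1)=\frac12$, the sum is at least $P(\tau=2r+1)/(2(1-p))$. For $p\ge\frac12$, the right side of (1) is therefore non-negative.

**Part (b).** Let $U_i$ take the values $(0,0)$, $(1,1)$, $(-1,-1)$, $(1,-1)$, $(-1,1)$ with probabilities $p$, $\alpha$, $\alpha+p$, $\gamma$, $\gamma$, where $\alpha+\gamma=\frac12-p$. Three individuals obtain the whole truth exactly when at least two are flawless, or one is flawless and the other two have opposite sign vectors. So
$$a_3/p=3p-2p^2+6\big(\alpha(\alpha+p)+\gamma^2\big).$$

- For $p\le\frac13$, take $\alpha=\frac{1-3p}4$ and $\gamma=\frac{1-p}4$. Then $a_3/p=\frac34+\frac32p-\frac{11}4p^2\le\frac{21}{22}$.
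- For $\frac13<p<\frac12$, take $\alpha=0$. Then $a_3/p=1-\frac12(1-2p)(4p-1)<1$.

On each issue, the probabilities of being too low and too high are $\frac12$ and $\frac12-p$. Moving a sufficiently small mass from $(-1,-1)$ to $(1,1)$ makes the population competent and preserves $a_3<p$. ∎

### C. Proof of Theorem 2

Let $X=\{1,2\}$. Every distribution on $\{-1,1\}^2$ with mean zero is invariant under negation, so $Y_i$ and $-Y_i$ have the same law. For $\sigma\in\{-1,1\}^2$, put
$$p_\sigma=P(i\text{ is flawless and }Y_i=\sigma).$$
These four numbers sum to $p$. Let $E_\sigma$ be the event that the median evaluation is $S$ and the vector of signs of $\sum_iY_i$ is $\sigma$. The four events are disjoint, so it suffices to show that $P(E_\sigma)\ge w_np_\sigma$. Fix $\sigma$ with $p_\sigma>0$.

*Step 1: marking.* Mark every flawless individual with $Y_i=\sigma$. Also mark each individual with $Y_i=-\sigma$ by an independent coin, with probability $p_\sigma/P(Y_i=-\sigma)\le1$. Let $T$ be the set of marked individuals, so that $E|T|=2np_\sigma$.

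We have marked the same mass at $\sigma$ and at $-\sigma$. Hence, conditional on $T$, the $Y_i$ are independent, with the following laws. For $i\in T$, we have $Y_i=\xi_i\sigma$ with $\xi_i$ a uniform sign. For $i\notin T$, the $Y_i$ have a common law invariant under negation. Put
$$H=\sum_{i\in T}\xi_i,\qquad B_x=\sigma(x)\sum_{i\notin T}Y_i(x)\quad(x=1,2).$$

*Step 2: if $H>|B_1|$ and $H>|B_2|$, then $E_\sigma$ occurs.* For each $x$ we have $\sigma(x)\sum_iY_i(x)=H+B_x>0$. This gives the required sign vector. It also shows that fewer than $n/2$ individuals have $U_i(x)=-\sigma(x)$.

An individual with $U_i(x)=\sigma(x)$ is not flawless and has $Y_i(x)=\sigma(x)$, and so is unmarked. There are at most $\frac12(n-|T|+B_x)$ such individuals. This is less than $n/2$, because $B_x<H\le|T|$.

*Step 3: removing the correlation.* In this step and the next, we condition on $T$. Fix a possible value $h>0$ of $H$. For vectors $u$ of signs indexed by the unmarked individuals, let $g(u)$ be the indicator of $|\sum_iu_i|<h$, and expand it as
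$$g(u)=\sum_A\hat g(A)\prod_{i\in A}u_i .$$
Since $g(-u)=g(u)$, only sets $A$ of even size occur. The pairs $(u_i,u_i')=(\sigma(1)Y_i(1),\sigma(2)Y_i(2))$, for $i\notin T$, are independent, with uniform marginals and a common correlation $\rho$. Therefore
$$P(|B_1|<h,\ |B_2|<h)=\sum_A\hat g(A)^2\rho^{|A|}\ \ge\ \hat g(\emptyset)^2=P(|B_1|<h)^2 .$$

*Step 4: Bessel's inequality.* Let $\psi(h)=E[\operatorname{sign}(h+B_1)]$. The sum $H+B_1$ is odd, and $B_1$ is symmetric and independent of $H$. So $\psi$ is an odd function, and $\psi(h)=P(|B_1|<h)$ for each possible value $h>0$ of $H$. Steps 2 and 3 and the symmetry of $H$ give
$$P(E_\sigma\mid T)\ \ge\ \tfrac12E[\psi(H)^2]\ \ge\ \tfrac12\sum_{i\in T}E[\xi_i\psi(H)]^2 .$$
The second inequality is Bessel's, for the orthonormal variables $\xi_i$.

Now $H+B_1$ is a sum of $n$ independent uniform signs, one of which is $\xi_i$. Hence $E[\xi_i\psi(H)]=E[\xi_i\operatorname{sign}(H+B_1)]$ is the probability that the other $2k$ signs sum to zero, namely $\beta_n$. Thus $P(E_\sigma\mid T)\ge\frac12|T|\beta_n^2$. Averaging over $T$ gives $P(E_\sigma)\ge n\beta_n^2p_\sigma$. ∎

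### D. Proof of Theorem 3

By Theorem 2, we may assume $d\ge3$. We may also assume $p>0$. Below, $c$ and $C$ denote positive constants that depend only on $d$ and may change from line to line. Put
$$z=2\ \text{ if }d=3,\qquad z=\lfloor d/2\rfloor\ \text{ if }d\ge4 .$$
Then $2\le z\le e(d)$.

The *type* of individual $i$ records $Y_i$ and whether $i$ is flawless. There are $2^{d+1}$ types. Write $v_j$ for the sign vector of type $j$. Let $\Pi$ be the polytope of probability vectors $\pi$ on types with $\sum_j\pi_jv_j=0$.

We first find one well-balanced group composition and then count many others near it. Rounding from a vertex of a polytope and using the pigeonhole principle in this way are standard devices of discrepancy theory [1, 11].

**Lemma 2:** There are $c_0\in(0,2^{-d}]$ and $C_0$, depending only on $d$, with the following property. For every $\pi\in\Pi$ and every integer $N\ge0$ with $N+z$ odd, there are integers $m_j\ge0$ with sum $N$ such that

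1. $\big\|\sum_jm_jv_j\big\|\le z-1$;
2. $|m_j-N\pi_j|\le C_0$ for all $j$;
3. $m_j=0$ whenever $N\pi_j<c_0$.

*Proof.* Suppose first that $\pi$ is a vertex of $\Pi$. We obtain property 1 by rounding each $N\pi_j$ up or down. As $\Pi$ is defined by non-negativity and $d+1$ equations, $\pi$ has at most $d+1$ non-zero entries. Let $f\in(0,1)^r$, with $r\le d+1$, list the non-zero fractional parts of the numbers $N\pi_j$. Their sum is an integer.

A rounding that preserves the total $N$ corresponds to a vector $b\in\{0,1\}^r$ with $\sum_jb_j=\sum_jf_j$. It gives
$$\sum_jm_jv_j=\sum_j(b_j-f_j)v_j .$$
Each coordinate of this vector is a sum of $N$ signs, so it has the parity of $z+1$. It therefore suffices to make the norm strictly less than $z+1$.

The admissible vectors $b$ are the vertices of the polytope $\{y\in[0,1]^r:\sum_jy_j=\sum_jf_j\}$. So $f$ is the mean of a random admissible $b$, and
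$$E\sum_j|b_j-f_j|=\sum_j2f_j(1-f_j)\le\frac r2\le\frac{d+1}2\le z+1 .$$
If any of these inequalities is strict, some $b$ works.

Otherwise $d=2z+1$, $r=2z+2$, and all $f_j=\frac12$. There are then $\binom{2z+2}{z+1}$ admissible vectors $b$. Coordinate $x$ has absolute value $z+1$ only if $(2b_j-1)_j=\pm(v_j(x))_j$. This excludes at most $2(2z+1)$ vectors. Since $z\ge2$,
$$\binom{2z+2}{z+1}\ge\binom{2z+2}{2}=(z+1)(2z+1)>2(2z+1),$$
so again some $b$ works.

Now let $\pi$ be arbitrary. Write $\pi=\sum_{l=1}^M\theta_l\pi^l$ as a convex combination of all $M$ vertices of $\Pi$, numbered so that $\theta_1\ge1/M$. The vertices are rational; let $D$ be an even common denominator of their entries. Put $N_l=D\lfloor N\theta_l/D\rfloor$ for $l\ge2$, and $N_1=N-\sum_{l\ge2}N_l$. Then $N_1\ge0$ and $N_1+z$ is odd. Round $N_1\pi^1$ as above, and add the integer vectors $N_l\pi^l$ for $l\ge2$.

Property 1 holds because $\sum_j\pi^l_jv_j=0$ for each $l$. Property 2 holds because $|N_l-N\theta_l|\le MD$ for each $l$. For property 3, suppose $m_j>0$. Either $N_l\pi^l_j\ge1$ for some $l\ge2$, and then $N\pi_j\ge1$. Or $\pi_j^1>0$ and $N\ge1$, and then $N\pi_j\ge1/(MD)$. ∎

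*Step 1: reserving flawless individuals.* Put
$$h=\lfloor\sqrt{np}\rfloor+1,\qquad R=z+2(h-1).$$
Suppose $R>n$. If $np<1$, then $R=z$, and $a_n\ge p^n\ge p^z\ge p^{e(d)}$. If $np\ge1$, then $n<z+2\sqrt n$, so $n\le C$, $p\ge c$, and $a_n\ge p^n\ge c$. We may therefore assume $R\le n$.

Let $\pi\in\Pi$ be the law of an individual's type, and put $\lambda_j=n\pi_j$. The number $N=n-R$ has $N+z$ odd. Let $m^0$ be given by Lemma 2 for $\pi$ and $N$. Since $R\pi_j\le z+2\sqrt{\lambda_j}$,
$$|m^0_j-\lambda_j|\le C(1+\sqrt{\lambda_j}).\tag{2}$$

*Step 2: many successful compositions.* Let $j_*$ be a most probable type. Let $I$ be the set of types $j\ne j_*$ with $\lambda_j\ge\Lambda$, where $\Lambda\ge1$ is a constant chosen below. Define
$$Q=\prod_{j\in I}\{0,1,\dots,\lfloor\sqrt{\lambda_j}\rfloor\},\qquad\Phi(u)=\sum_{j\in I}u_j(v_j-v_{j_*})\quad(u\in Q).$$
If $I$ is empty, $Q$ is a single point.

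We have $\|\Phi(u)\|\le C\sqrt n$ and $h\le2\sqrt n$. So the image of $\Phi$ is covered by at most $C(\sqrt n/h)^d$ cubes with $h$ integer points per side. Hence some set $Q'\subseteq Q$ with
$$|Q'|\ge c\,|Q|\,(h/\sqrt n)^d\tag{3}$$
is mapped into one cube.

Fix $u^0\in Q'$. For $u\in Q'$, put $\delta_j=u_j-u_j^0$ for $j\in I$, $\delta_{j_*}=-\sum_{j\in I}\delta_j$, and $\delta_j=0$ otherwise. Then $|\delta_j|\le C\sqrt{\lambda_j}$ for all $j$, and $\delta_j\ne0$ only if $\lambda_j\ge\Lambda$. By (2), we can choose $\Lambda$, depending only on $d$, so that $m^0+\delta$ is always non-negative. Its entries sum to $n-R$, and
$$\Big\|\sum_j(m_j^0+\delta_j)v_j\Big\|\le(z-1)+(h-1)<R .$$

Let $j_0$ be a most probable flawless type, so that $\lambda_{j_0}\ge2^{-d}np$. Obtain $m=m(u)$ from $m^0+\delta$ by adding $R$ to entry $j_0$. By Lemma 1, a group with type counts $m$ obtains the whole truth. Different $u\in Q'$ give different vectors $m$. Since $R\le z+C\sqrt{\lambda_{j_0}}$, each of them satisfies
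$$|m_j-\lambda_j|\le C(1+\sqrt{\lambda_j})\quad\text{for all }j.\tag{4}$$

*Step 3: the probability of each composition.* Write $\mathrm{Po}(\lambda,t)=\exp(-\lambda)\lambda^t/t!$. The multinomial probability of the counts $m$ is
$$\frac{\prod_j\mathrm{Po}(\lambda_j,m_j)}{\mathrm{Po}(n,n)}\ \ge\ \sqrt n\,\prod_j\mathrm{Po}(\lambda_j,m_j).$$
There are three kinds of factor.

- If $\lambda_j\ge c_0$, the factor is at least $c(1+\lambda_j)^{-1/2}$. This follows from (4), Stirling's formula, and the inequality $t\log(t/\lambda)-t+\lambda\le(t-\lambda)^2/\lambda$.
- If $\lambda_j<c_0$ and $j\ne j_0$, then $m_j=0$ by property 3, and the factor is at least $c$.
- If $\lambda_{j_0}<c_0$, then $np<1$ and $m_{j_0}=R=z$. That factor is at least $c(np)^z$.

Moreover, $1+\lambda_{j_*}\le2n$ and $\prod_{j\ne j_*}(1+\lambda_j)^{1/2}\le C|Q|$. So each $m(u)$ has probability at least $c\min(1,np)^z/|Q|$. By (3),
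$$a_n\ge c\,\min(1,np)^z\,(h/\sqrt n)^d .$$

If $np\ge1$, then $h\ge\sqrt{np}$ gives $a_n\ge cp^{d/2}\ge cp^{e(d)}$. If $np<1$, then $z\le e(d)$ and $d/2\le e(d)$ give
$$a_n\ge c(np)^zn^{-d/2}\ge c(np)^{e(d)}n^{-e(d)}=cp^{e(d)}.\qquad∎$$

### E. Proof of Theorem 4

By the three desiderata, $F$ is given on each issue $x$ by a symmetric function $f_x:\mathbf R^n\to\mathbf R$.

*Step 1: reduction to order patterns.* This use of Ramsey's theorem is borrowed from the theory of comparison algorithms [7]. The *pattern* of an $n$-tuple lists the multiplicities of its distinct values, from the smallest value to the largest. There are $2^{n-1}=4^k$ patterns.

Fix an issue $x$ and a pattern with $l$ parts. Each set $\{y_1<\dots<y_l\}$ of positive integers determines a tuple with this pattern, up to order. Colour the set $j$ if $f_x$ returns $y_j$ on that tuple, and $0$ if $f_x$ returns none of its values. Ramsey's theorem says that every finite colouring of the $l$-element subsets of an infinite set is constant on the $l$-element subsets of some infinite subset.

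Applying it once for each issue and pattern gives an infinite set $A$ of integers. For tuples from $A$, the pattern alone determines whether $f_x$ returns a submitted value and, if so, its position.

*Step 2: a family of populations.* Choose $2L+K$ elements of $A$. Call the lowest $L$ *low*, the highest $L$ *high*, and the remaining $K$ *candidates*. Choose a distribution $\nu$ on $\{-1,1\}^X$ with mean zero. For each issue $x$, choose distributions $\theta_x^-$ on the low values and $\theta_x^+$ on the high values.

The truth assigns one candidate $s$ to every issue. An individual is flawless with probability $p$. Otherwise she draws a sign vector $v$ from $\nu$. Then, independently for each $x$, she draws a value from $\theta_x^+$ or $\theta_x^-$ according to $v(x)$. The population is competent, since each direction of error has probability $(1-p)/2$.

Let $Z$ be the number of flawless individuals, and let $q_t$ be the probability that $F$ returns the truth given $Z=t$. For $t\ge1$, Step 1 shows that $q_t$ does not depend on $s$. Given $Z=0$, the law of the profile does not depend on $s$, so some candidate has $q_0\le1/K$. Choosing that candidate last, we obtain
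$$a_n(F)\le\frac1K+\sum_{t\ge1}P(Z=t)\,q_t .\tag{5}$$

*Step 3: parts (a) and (c).* Let all $\theta_x^\pm$ be uniform. Given $Z=1$, the submitted values are distinct on every issue, except with probability at most $dn^2/L$. On distinct values, $f_x$ either never returns a submitted value or always returns the one of some fixed rank $r_x$. In the first case, it cannot be right. In the second, it is right only if exactly $r_x-1$ of the $2k$ other individuals have $v(x)=-1$.

For (a), let $\nu$ be uniform on $\{-1,1\}^2$. Then $q_1\le\beta_n^2+2n^2/L$, and (5) gives
$$a_n(F)\le\frac1K+np\Big(\beta_n^2+\frac{2n^2}L\Big)+\binom n2p^2 .$$
For large $K$ and $L$, this is at most $w_np+n^2p^2$.

For (c), suppose $Z=1$ and the values are distinct. Success is then either impossible, or requires the sign vectors of the two other individuals to sum to a prescribed vector $b\in\{-2,0,2\}^3$. We choose $\nu$ so that they never do.

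- If $b=0$, let $\nu$ be uniform on the four vectors whose coordinates have product 1. No two of these are opposite.
- If $b\ne0$, let $\nu$ be uniform on a pair $\{v,-v\}$ with $b\ne\pm2v$.

Thus $q_1\le27/L$, and (5) gives $a_3(F)\le1/K+27/L+3p^2-2p^3$. For large $K$ and $L$, this is at most $3p^2$.

*Step 4: part (b).* Here we must also stop the rule from recognizing the truth by its multiplicity. The case $n=1$ follows at once from (5), so let $k\ge1$. Take $L=k+1$, and let $\nu$ be uniform on $\{-1,1\}^X$. Draw the $2d$ distributions $\theta_x^\pm$ independently and uniformly from the probability simplex. We bound the sum in (5) on average over this choice.

After averaging, and given the set of flawless individuals, the issues are independent. We claim that, for each $x$ and each $t\ge1$,
$$P(f_x\text{ returns }s\mid Z=t)\le C\,3^t/\sqrt n,\tag{6}$$
with $C\ge1$ an absolute constant. This is trivial for $t>k+1$. So assume that $m=n-t$ lies between $k$ and $2k$.

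By the Dirichlet integral, the counts of $\ell$ draws from a uniformly random distribution on $k+1$ values are uniform over all $\binom{k+\ell}{\ell}$ possible count vectors. A given list of $j$ positive multiplicities arises from $\binom{k+1}{j}\le2^{k+1}/\sqrt{k+1}$ of these vectors.

Fix a pattern and a position in it, of multiplicity $t$, for the truth. This fixes the numbers $\ell$ of low and $u=m-\ell$ of high submissions. The probability of this pattern with the truth in this position is at most
$$\binom m\ell2^{-m}\cdot\frac{4^{k+1}/(k+1)}{\binom{k+\ell}{\ell}\binom{k+u}{u}}
=\frac{4^{k+1}}{k+1}\cdot\frac{2^{-m}\binom{2k+m}{k+\ell}}{\binom{2k}{k}\binom{2k+m}{2k}} .\tag{7}$$
The usual estimates for central binomial coefficients give
$$2^{-m}\binom{2k+m}{k+\ell}\le\frac{4^k}{\sqrt k},\qquad\binom{2k}k\ge\frac{4^k}{2\sqrt k},\qquad\binom{2k+m}{2k}\ge3^{-t}\binom{4k}{2k}\ge\frac{3^{-t}16^k}{2\sqrt{2k}} .$$
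The last estimate uses the fact that, for $m\ge k$, increasing $m$ by one multiplies $\binom{2k+m}{2k}$ by at most 3.

So (7) is at most $C3^t4^{-k}/\sqrt n$. In each of the $4^k$ patterns, $f_x$ selects at most one position. Summing over patterns proves (6).

Since $np\le1$, we have $P(Z=t)\le(np)^t/t!\le np/t!$ for $t\ge1$. The average of the sum in (5) is therefore at most
$$np\sum_{t\ge1}\frac{(C3^t)^d}{t!}\,n^{-d/2}\le C^d\exp(3^d)\,p\,n^{1-d/2}.$$
Some fixed choice of the $\theta_x^\pm$ gives a sum no larger than this average. Taking $K\ge n^{d/2-1}/p$ from the outset, we obtain (b) with $C_d=1+C^d\exp(3^d)$. ∎

## References

[1] Beck J, Fiala T. 1981 "Integer-making" theorems. *Discrete Applied Mathematics* 3, 1–8.

[2] Bovens L, Rabinowicz W. 2006 Democratic answers to complex questions: an epistemic perspective. *Synthese* 150, 131–153.

[3] Dietrich F, List C. 2026 Collective intelligence through aggregation. *Philosophical Transactions of the Royal Society B* 381, 20240454. arXiv:2610.06652.

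[4] Hoel PG, Scheuer EM. 1961 Confidence sets for multivariate medians. *Annals of Mathematical Statistics* 32, 477–484.

[5] Kalai G. 2002 A Fourier-theoretic perspective on the Condorcet paradox and Arrow's theorem. *Advances in Applied Mathematics* 29, 412–426.

[6] List C. 2005 The probability of inconsistencies in complex collective decisions. *Social Choice and Welfare* 24, 3–32.

[7] Moran S, Snir M, Manber U. 1985 Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM* 32, 938–949.

[8] Morreau M. 2021 Democracy without enlightenment: a jury theorem for evaluative voting. *Journal of Political Philosophy* 29, 188–210.

[9] O'Donnell R. 2014 *Analysis of Boolean Functions*. Cambridge University Press.

[10] Pólya G. 1921 Über eine Aufgabe der Wahrscheinlichkeitsrechnung betreffend die Irrfahrt im Straßennetz. *Mathematische Annalen* 84, 149–160.

[11] Spencer J. 1985 Six standard deviations suffice. *Transactions of the American Mathematical Society* 289, 679–706.
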